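# On the Completeness of Causal Effect Restoration under Known Error Mechanisms and Sequential Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a necessary and sufficient graphical condition for identifying a causal effect when latent variables are measured by proxies with known, injective error mechanisms. The graph is any directed acyclic graph and all densities are positive. Proxies may have arbitrary causes and effects, so they may drive the treatment, as tax returns drive audits. Identification is required for all state spaces and all injective error mechanisms. The condition can be checked in polynomial time. When it holds, the effect is obtained from a triangular system of linear integral equations. When it fails, we construct two models, in general on infinite state spaces, that differ in one mechanism and have the same data but different effects. The criterion remains complete under sequential dropout, provided that earlier records are kept and each proxy belongs to the same wave as the latent variables it measures. In a tax audit model, it determines exactly which uses of the proxies are compatible with identification.

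**Keywords:** causal effect; completeness; effect restoration; measurement bias; selection bias; tax audit.

## 1. Introduction

The evaluation of non-random tax audits faces several biases at once. True turnover affects both the audit result and later declarations, but it is seen only through proxies. The agency acts on those same proxies. Some taxpayers then stop reporting, for reasons that again involve true turnover.

Adamo [1] studies this situation in a linear Gaussian model, combining effect restoration [2] with selection recoverability [3]. Proposition 1 of that work asks the analyst to find a group of proxies that the audit rule does not use. This raises a general question. When measurements themselves affect treatment, outcome and dropout, which causal effects can still be restored?

Without proxies, identification has a complete answer [4,5,6]. With proxies, many sufficient conditions are available. To our knowledge none has a converse for arbitrary graphs, even when the error mechanisms are known.

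We settle the case of known, injective error mechanisms and positive densities. As in the classical theory, an effect is called identifiable if it is determined in every model of the graph, whatever the state spaces. The main difficulty is the converse. An injective proxy responds to every change in the distribution of its latent parents, so the usual counterexamples become visible in the data. We remove these traces exactly by an infinite sequence of corrections.

Section 2 reviews earlier work and introduces the tools. Section 3 proves the criterion, extends it to dropout and applies it to audits. Section 4 gives two examples and the concluding remarks.

## 2. Materials and Methods

### 2.1 Previous works

Tian and Pearl [4] decomposed the observed distribution into factors indexed by confounded components. Shpitser and Pearl [5] and Huang and Valtorta [6] proved the resulting identification algorithm complete. These works place no restriction on the latent variables and make no use of measurement information.

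Pearl [7] and Kuroki and Pearl [2] restore a confounder by inverting its error mechanism. Vollmer, Pfister and Weichwald [8] extend this to multidimensional continuous variables with a known, injective mechanism. Theirs is the setting closest to ours. It concerns one graph, in which the proxy has no children.

When the error mechanism is unknown, proximal inference [9] uses further proxies and further completeness assumptions. The proximal ID algorithm [10] and its extension by Schott [11] apply this approach to general graphs and give sufficient conditions. Other works recover the error mechanism or the full latent law from several measurements [12,13].

Our proofs use some earlier ideas. The factorization in Lemma 2 is that of [4]. Substituting a non-unique solution of an integral equation is the bridge-function idea of proximal inference [9,10]. Our parity checks descend from the counterexamples of [5] and from Evans's perturbations of the uniform distribution [14]. Kivva and colleagues [15] obtain positive counterexamples by varying one mechanism. Treating dropout as an intervention goes back to Robins [16].

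### 2.2 This contribution

We work under the following hypotheses:

- the causal graph is known and acyclic;
- all conditional densities are strictly positive;
- the error mechanism of every proxy is known and injective.

There is no other restriction on the graph. A proxy may measure several latent variables, its error may depend on observed variables, and it may have children. Latent variables may have parents, and some may have no proxy. Treatments and outcomes may themselves be latent.

Under these hypotheses we obtain:

- a polynomial-time criterion that is necessary and sufficient for identifiability in the sense of Definition 1, together with an identification formula (Theorem 1);
- the corresponding criterion for sequential dropout, when each proxy is in the same wave as its latent parents (Theorem 2);
- its explicit form for an audit graph (Proposition 1).

### 2.3 Mathematical and probabilistic graphical tools

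Let $G$ be a directed acyclic graph on a finite set $N=V\cup U$, where $V$ is observed and $U$ is latent. We write pa and ch for parents and children, and $G[C]$ for the subgraph induced by $C$. A *sink* of $C$ is a node of $C$ with no child in $C$.

Each node has a standard Borel state space with a $\sigma$-finite reference measure. The symbol $dA$ denotes integration over the variables in $A$, and densities are compared almost everywhere. A *mechanism* $p_j$ is a strictly positive conditional density of $j$ given $\mathrm{pa}(j)$. A *model* assigns a mechanism to every node.

A subset $W\subseteq V$ consists of the *proxies*. Each $w\in W$ is a proxy of all its latent parents, and its mechanism is written $K_w$. We require $K_w$ to be *injective*: for every value of the observed parents, a finite signed measure $\mu$ on the latent parents satisfies $\int K_w\,d\mu=0$ only if $\mu=0$. Additive Gaussian errors and positive misclassification matrices of full column rank are examples.

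Let $X,Y\subseteq N$ be disjoint. Let $D$ consist of $Y$ and all nodes with a directed path to $Y$ that avoids $X$. The observed density and the causal effect are

$$p(v)=\int\prod_{j\in N}p_j\,dU,\qquad p(y\mid do(x))=\int\prod_{j\in D}p_j\,d(D\setminus Y).\tag{1}$$

**Definition 1 (identifiability).** The effect is *identifiable* if, for every choice of state spaces and injective mechanisms $(K_w)$, any two models with these mechanisms and the same $p(v)$ have the same $p(y\mid do(x))$.

For $C\subseteq N$ put

$$H(C)=\{u\in U\cap C:\text{ every proxy of }u\text{ is in }C\},\qquad Q[C]=\int\prod_{j\in C}p_j\,dH(C).\tag{2}$$

The set $H(C)$ contains the latent variables that have not yet been restored, and it increases with $C$. Note that $Q[N]=p(v)$.

A *link* of $C$ is an arrow of $G[C]$ that starts in $H(C)$. The *components* of $C$ are the connected components formed by its links, ignoring directions.

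**Definition 2 (admissible set).** A set $C\supseteq M$ is *admissible for $M$* if every sink of $C$ is in $M$ and every component of $C$ meets $M$.

**Lemma 1 (closure).** *There is a largest admissible set $\mathrm{cl}(M)$. It is obtained from $N$ by repeatedly deleting a sink outside $M$ or a component disjoint from $M$. The map $\mathrm{cl}$ is increasing and idempotent.*

**Proof.** The deletions stop at an admissible set. If $A\subseteq C$ is admissible, each node of $A\setminus M$ has a child in $C$ and is joined to $M$ by links of $C$. Hence no node of $A$ is ever deleted.

If $M\subseteq M'$, then $\mathrm{cl}(M)\cup M'$ is admissible for $M'$, so cl is increasing. A set admissible for $\mathrm{cl}(M)$ is admissible for $M$, so cl is idempotent. ♦

**Definition 3 (block).** For $r\in D\setminus W$, start from $C=\mathrm{cl}(\{r\})$ and repeat

$$C\leftarrow \mathrm{cl}\big(C\cup(D\cap\mathrm{ch}(H(C)))\big)$$

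until $C$ no longer grows. The result is the *block* $B(r)$.

By Lemma 1, $B(r)$ is the smallest set $B$ containing $r$ such that

$$\mathrm{cl}(B)=B,\qquad D\cap\mathrm{ch}(H(B))\subseteq B.\tag{3}$$

Each block needs at most $|N|+1$ closures, and each closure at most $|N|$ deletions. All blocks are therefore computable in polynomial time.

## 3. Results

### 3.1 Effect restoration in an arbitrary graph

**Theorem 1 (restoration criterion).** *With positive mechanisms and known injective $(K_w)$, the effect $p(y\mid do(x))$ is identifiable in the sense of Definition 1 if and only if*

$$B(r)\subseteq D\quad\text{and}\quad H(B(r))\cap Y=\varnothing\qquad\text{for every }r\in D\setminus W.\tag{4}$$

*If (4) holds, the effect is given by (6) below. If (4) fails at $r$, there are two models, on possibly infinite state spaces, that differ only in $p_r$ and have the same observed density but different effects.*

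For $W=\varnothing$ this is a form of the completeness theorem of [5,6]. We prove sufficiency here and necessity in Section 3.2.

**Lemma 2.** *For every $M$, the function $Q[\mathrm{cl}(M)]$ is determined by $p(v)$ and $(K_w)$.*

**Proof.** Each $Q[C]$ is a positive conditional density of $C\setminus H(C)$, so it is finite almost everywhere. We show that it remains determined after each deletion in Lemma 1.

*Deleting a sink $j\notin W$.* If $j\in H(C)$, then $Q[C\setminus j]=Q[C]$. Otherwise $Q[C\setminus j]=\int Q[C]\,dj$.

*Deleting a sink $w\in W$.* Put $A=\mathrm{pa}(w)\cap H(C)$. Then $H(C\setminus w)=H(C)\setminus A$, and

$$Q[C]=\int K_w\,Q[C\setminus w]\,dA.$$

The function $Q[C\setminus w]$ does not involve $w$, and it is integrable in $A$ for almost all values of the other variables. Injectivity determines it, any latent parents outside $A$ being treated as point masses.

*Deleting a component $C''$.* Put $C'=C\setminus C''$. A node of $H(C)$ is linked to all its proxies, so $H(C')=H(C)\cap C'$.

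Order $C$ topologically. Let $q_i$ be the product of the first $i$ mechanisms, integrated over the nodes of $H(C)$ among them, with $q_0=1$. We obtain $q_i$ from $Q[C]$ by integrating out the later nodes of $C\setminus H(C)$.

No link joins $C'$ to $C''$, so $q_i=q_i'q_i''$, where the two factors are the corresponding integrals for $C'$ and $C''$. If the $i$-th node lies in $C'$, then $q_i/q_{i-1}=q_i'/q_{i-1}'$. The product of these ratios is $Q[C']$. ♦

**Proof of sufficiency in Theorem 1.** Assume (4). Partition $D\setminus W$ into classes $E_1,\dots,E_s$ of nodes having the same block. Number them so that their blocks $B_1,\dots,B_s$ have non-decreasing size.

If $E_l$ meets $B_i$, minimality in (3) gives $E_l\subseteq B_l\subseteq B_i$, and so $l\le i$. Thus $B_i$ consists of $E_i$, some earlier classes and some proxies.

For $i=1,\dots,s$ in turn, choose any non-negative function $b_i$ of $E_i\cup\mathrm{pa}(E_i)$ that solves the linear equation

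$$\int b_i\prod_{l<i:\,E_l\subseteq B_i}b_l\prod_{w\in W\cap B_i}K_w\;dH(B_i)=Q[B_i].\tag{5}$$

The right side is known by Lemma 2. We claim that a solution exists at every step and that, whichever solutions are chosen,

$$p(y\mid do(x))=\int\prod_{i=1}^{s}b_i\prod_{w\in W\cap D}K_w\;d(D\setminus Y).\tag{6}$$

Consider the $s+1$ integrals that define $Q[B_1],\dots,Q[B_s]$ and the effect. In all of them, replace $\prod_{j\in E_i}p_j$ by $b_i$, one class at a time. We prove by induction that no integral changes its value.

Suppose this holds for the first $i-1$ replacements. The integral for $B_i$ still equals $Q[B_i]$, so $\prod_{j\in E_i}p_j$ solves (5). A solution therefore exists.

Now take any of the integrals that contains the factors of $E_i$. It contains all factors of $B_i$. It also integrates over all of $H(B_i)$, by monotonicity of $H$ in the case of a block and by (4) in the case of the effect. By (3), none of its other factors involves $H(B_i)$.

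Tonelli's theorem lets us integrate over $H(B_i)$ first. This inner integral equals $Q[B_i]$ both before and after the replacement. The induction is complete, and (6) follows. ♦

### 3.2 Necessity of the criterion

In this section each node carries a countable, possibly empty, set of *bits*. These are coordinates with values $\pm1$ and uniform reference measure. A *character* is a product of finitely many distinct bits, and it integrates to zero over any bit it contains. All functions will be continuous, so mechanisms are bounded and bounded away from zero.

A mechanism for a proxy $w$ is *monitored* if every bit $b$ of its latent parents has a corresponding bit $b^w$ of $w$ and a constant $\lambda_b>0$ such that

$$E\Big[\prod_{b\in F}b^w\;\Big|\;\mathrm{pa}(w)\Big]=\prod_{b\in F}\lambda_b\,b\qquad\text{for every finite set }F\text{ of these bits}.\tag{7}$$

A monitored mechanism is injective. Indeed, $\int K_w\,d\mu=0$ and (7) imply that $\mu$ annihilates all characters, and their span is dense in the continuous functions.

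To *monitor* $b$ at $w$, we give $w$ a new bit $b^w$ and multiply its mechanism by $1+\lambda\,b\,b^w$, where $0<\lambda<1$. Our mechanisms will be built one factor at a time, each factor being a conditional density of new bits given older ones. Given the parents, $b^w$ is then independent of the older bits of $w$. Hence (7) holds once every bit has been monitored.

**Definition 4 (perturbation and witness).** Let $\varnothing\ne M\subseteq D\setminus W$. A *perturbation on $M$* is a family $f=(f_j)_{j\in N}$, where $f_j$ is a continuous function of $j$ and its parents. For $j\notin M$ it must be a mechanism, monitored if $j\in W$. Put

$$\mathcal D(f)=\int\prod_{j\in N}f_j\,dU,\qquad \mathcal E(f)=\int\prod_{j\in D}f_j\,d(D\setminus Y).$$

The perturbation is *centred* if $\int f_j\,dj=0$ for all $j\in M$. It is a *witness* if it is centred, $\mathcal D(f)\equiv0$ and $\mathcal E(f)\not\equiv0$.

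Two perturbations $f,g$ on $M$ that use disjoint bits have a product $fg=(f_jg_j)_j$. This is again a perturbation on $M$, and it is centred if $f$ is. Moreover,

$$\mathcal D(fg)=\mathcal D(f)\mathcal D(g),\qquad \mathcal E(fg)=\mathcal E(f)\mathcal E(g).\tag{8}$$

The two factors in each product depend on disjoint bits, so the product vanishes identically only if one factor does.

**Lemma 3 (exact cancellation).** *Let $\varnothing\ne M\subseteq D\setminus W$, and suppose that $C=\mathrm{cl}(M)$ has one component. Suppose also that either*

*(a) $C\not\subseteq D$, or*

*(b) $C\subseteq D$ and a node $u\in H(C)$ is given.*

*Then there is a perturbation $g$ on $M$, with $g_j=1$ for $j\notin C\cup W$, such that*

$$\mathcal D(g)\equiv0,\qquad \int\psi\prod_{j\in D}g_j\,dN\ne0.\tag{9}$$

*Here $\psi=1$ in case (a), and $\psi$ is a bit of $u$ in case (b).*

**Proof.** Write $H=H(C)$ and $n=|C|$, and fix $r\in M$.

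Nodes outside $C\cup W$ receive no bits. Proxies outside $C$ receive only monitoring factors, and these involve no bit of $H$. The functions $g_j$ with $j\in C$ will involve only bits of $C$. It is therefore enough to obtain

$$R:=\int\prod_{j\in C}g_j\,dH\equiv0,\qquad \Lambda:=\int\psi\prod_{j\in C\cap D}g_j\,dC\ne0.$$

*Step 1: parity checks.* Let $\gamma$ be a character in the existing bits of $C$. We form characters $\chi_j$, $j\in C$, as follows.

- For each link $i\to j$, create a new bit of $i$ and include it in $\chi_i$ and $\chi_j$.
- For each $j\in C\setminus(M\cup H)$, choose a child $k\in C$. Create a new bit of $j$ and include it in $\chi_j$ and $\chi_k$.
- Include each bit of $\gamma$ in the character of the node that carries it.

The required children exist because all sinks of $C$ are in $M$. We call the family $(\chi_j)$ a *check for $\gamma$*. It has three properties.

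1. Each $\chi_j$ involves only $j$ and its parents. If $j\notin M$, it contains a new bit of $j$.
2. The product of all the $\chi_j$ is $\gamma$.
3. The product over a non-empty proper subset of $C$ contains a new bit of $H$, because some link crosses the boundary of that subset.

To *insert* the check with weights $\alpha\in(0,1)$ and $\beta\in\mathbb R$, we make the replacements

$$g_r\leftarrow g_r+\beta\chi_r,\qquad g_j\leftarrow g_j(1+\alpha\chi_j)\quad(j\in C\setminus r).$$

By property 1, $g_j$ remains a mechanism for $j\notin M$. It remains positive for every $j\ne r$.

*Step 2: the effect of an insertion.* Suppose finitely many bits exist. Insert one check for each character $\gamma$ in the existing bits of $C\setminus H$, using separate new bits, a common $\alpha$ and weights $\beta_\gamma$.

Expand the product that defines $R$. Each term takes from each check the characters of some subset of $C$. By property 3, the term survives integration over $H$ only if every such subset is empty or equal to $C$. Since $g_r$ is a sum, at most one of the subsets contains $r$. Thus $R$ becomes

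$$R+\alpha^{n-1}m\sum_\gamma\beta_\gamma\gamma,\qquad m=\int\prod_{j\in C\setminus r}g_j\,dH>0,\tag{10}$$

where $R$ and $m$ are computed before the insertion.

*Step 3: the starting point.* In case (a), start with all $g_j=1$. Insert a check for $\gamma=1$ with $\alpha=1/2$ and $\beta=-2^{n-1}$. Then $R=0$ by (10). Since $C\cap D$ is a proper subset of $C$, property 3 gives $\Lambda=1$.

In case (b), start with $g_r=0$ and all other $g_j=1$. Give $u$ a bit $\psi$, and insert a check for $\psi$ with $\alpha=1/2$ and $\beta=2^{n-1}$. Properties 2 and 3 give $R=\int\psi\,dH=0$ and $\Lambda=\int\psi^2=1$.

*Step 4: making the proxies injective.* Fix a summable sequence $\varepsilon_t\in(0,1)$. Round $t$ starts with finitely many bits and with $R=0$.

First monitor, at every proxy, all unmonitored bits of its latent parents. We use a common $\lambda>0$, to be chosen below. This may make $R$ non-zero.

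Let $L$ be the number of characters in the bits of $C\setminus H$ now present. It does not depend on $\lambda$. Expand $-R/m=\sum_\gamma a_\gamma\gamma$, and apply Step 2 with

$$\alpha=\varepsilon_t/L,\qquad \beta_\gamma=a_\gamma\,\alpha^{1-n}.$$

By (10), we again have $R=0$.

As $\lambda\to0$, the value of $R$ after monitoring tends to zero, while $m$ tends to a positive function on a finite set. Hence every $a_\gamma$ tends to zero, with $\alpha$ fixed. Choose $\lambda$ so small that $\sum_\gamma|\beta_\gamma|\le\varepsilon_t$ and that $\lambda$ times the number of new monitoring factors is at most $\varepsilon_t$.

*Step 5: the limit.* In round $t$, the function $g_r$ changes by at most $\varepsilon_t$. Every other $g_j$ is multiplied by factors $1+a\chi$, with $\chi$ a character and $0<a<1$, whose coefficients $a$ sum to at most $2\varepsilon_t$.

All the functions therefore converge uniformly, with strictly positive limits for $j\ne r$. Normalization and the identity $R=0$ pass to the limit. Every latent bit is monitored in the round after its creation, so (7) holds for the limit.

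Finally, $\Lambda$ is continuous under uniform changes of the $g_j$ and starts at $1$. If $\sum_t\varepsilon_t$ is small enough, its limit exceeds $1/2$. ♦

**Proof of necessity in Theorem 1.** Say that a set $C$ *fails* if $C\not\subseteq D$ or $H(C)\cap Y\ne\varnothing$. Every superset of a failing set fails. Suppose that $B(r)$ fails.

*A chain of sets.* Put $M_0=\{r\}$ and $C_i=\mathrm{cl}(M_i)$. If $C_i$ does not fail, it does not contain $B(r)$, so it violates (3). Hence some $u_i\in H(C_i)$ has a child $k_i\in D\setminus C_i$. This child is not a proxy, since all proxies of $u_i$ are in $C_i$. Put $M_{i+1}=M_i\cup\{k_i\}$.

The process stops at a set $M_\ell$ whose closure fails. The set $C_0$ has one component. By induction so does every $C_i$, because $u_i\to k_i$ is a link of $C_{i+1}$ and every component of $C_{i+1}$ meets $M_{i+1}$.

*A witness on $M_\ell$.* Lemma 3 gives a perturbation $g$ on $M_\ell$ with $\mathcal D(g)\equiv0$ and $\mathcal E(g)\not\equiv0$. To see this, use case (a) if $C_\ell\not\subseteq D$, and otherwise case (b) with $u\in H(C_\ell)\cap Y$. In both cases the integral in (9) equals $\int\psi\,\mathcal E(g)\,dY\,dX$.

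We next construct a centred perturbation $e$ on $M_\ell$, using new bits. Give each $j\in D$ a bit $s_j$. For each $j\in D\setminus Y$ choose a child $c(j)\in D$, and put

$$\eta_j=s_j\prod_{i:\,c(i)=j}s_i\qquad(j\in D).$$

Let $e_j=\eta_j$ on $M_\ell$, $e_j=1+\eta_j/2$ on $D\setminus M_\ell$, and $e_j=1$ elsewhere. Then add the finitely many required monitoring factors.

We have $\prod_{j\in D}\eta_j=\prod_{j\in Y}s_j$. A product of the $\eta_j$ over a non-empty set is non-constant, since it contains the bit of the topologically last node of that set. Therefore

$$\int\mathcal E(e)\prod_{j\in Y}s_j\,dY\,dX=2^{-|D\setminus M_\ell|}\ne0.$$

By (8), $eg$ is a witness on $M_\ell$.

*From $M_{i+1}$ to $M_i$.* Let $f$ be a witness on $M_{i+1}$, and write $k=k_i$. Apply Lemma 3(b) to $M_i$ and $u_i$, using new bits, to obtain $g$ and $\psi$. Note that $g_k=1$. Define

$$h_j=f_jg_j\quad(j\ne k),\qquad h_k=1+\varepsilon f_k\psi.$$

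The function $f_k$ is centred, and $\psi$ is a bit of a parent of $k$. So $h_k$ is a mechanism for small $\varepsilon$, and $h$ is a centred perturbation on $M_i$. For $A=N$ or $A=D$,

$$\prod_{j\in A}h_j=\Big(\prod_{j\in A\setminus k}f_j\Big)\Big(\prod_{j\in A}g_j\Big)+\varepsilon\Big(\prod_{j\in A}f_j\Big)\Big(\psi\prod_{j\in A}g_j\Big).$$

Take $A=N$ and integrate over $U$. The first term vanishes because $\mathcal D(g)\equiv0$, and the second because $\mathcal D(f)\equiv0$.

Take $A=D$ and integrate over $D\setminus Y$. The coefficient of $\varepsilon$ is not identically zero, by (9) and $\mathcal E(f)\not\equiv0$. Hence $\mathcal E(h)\equiv0$ for at most one value of $\varepsilon$. Any other small value makes $h$ a witness on $M_i$.

*The two models.* By descending induction there is a witness $f$ on $\{r\}$. Take $p_j=f_j$ for $j\ne r$, and $p_r=1\pm\varepsilon f_r$ with $\varepsilon>0$ small. Both models are positive, and they have the same injective error mechanisms.

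Their observed densities differ by $2\varepsilon\mathcal D(f)\equiv0$. Their effects differ by $2\varepsilon\mathcal E(f)$. This function is continuous and not identically zero, so it is non-zero on a set of positive measure. ♦

### 3.3 Effect restoration with sequential dropout

Divide $N$ into *waves* $N_0,\dots,N_T$, with no arrow from a later wave to an earlier one. For $t=1,\dots,T$, let $N_{t-1}$ contain a childless binary node $S_t\in V\setminus(W\cup X\cup Y)$. Its parents may be latent variables, proxies or treatments.

The observed variables of wave $t$ are recorded only if $S_1=\dots=S_t=1$. The data thus consist of the functions

$$p(v_{\le t},\,S_1=\dots=S_t=1),\qquad t=0,\dots,T,\tag{11}$$

where $v_{\le t}$ denotes the other observed variables of waves $0,\dots,t$.

Let $S=\{S_1,\dots,S_T\}$. Form $G^+$ by adding an arrow from each $S_t$ to every node of waves $t,\dots,T$.

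**Theorem 2 (restoration with dropout).** *Assume positive mechanisms and known injective $(K_w)$, and suppose every proxy lies in the same wave as its latent parents. The population effect $p(y\mid do(x))$ is determined by (11), for all state spaces and all such $(K_w)$, if and only if (4) holds in $G^+$ for the treatment set $X\cup S$ and the outcome set $Y$.*

**Proof.** *Sufficiency.* Extend a model on $G$ to $G^+$ as follows. Proxies keep their mechanisms. Any other node of wave $t$ keeps its mechanism when $S_1=\dots=S_t=1$, and otherwise follows a fixed positive density.

If the first zero is $S_t$, the mechanisms of waves $t,\dots,T$ are known and involve no latent variable of an earlier wave. Hence (11) determines the whole observed density of the extended model. Theorem 1 then determines its effect under $do(X=x,S=1)$, which is the original effect.

*Necessity.* Take the two models on $G^+$ constructed in Section 3.2, in which the $S_t$ need not be binary. Choose a point $(y,x,s^*)$ at which their effects differ.

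Define models on $G$ by fixing all parent arguments in $S$ at $s^*$. Replace each $S_t$ by a binary variable with

$$P(S_t=1\mid\mathrm{pa}_G(S_t))=\kappa\,p_{S_t}\big(s_t^*\mid\mathrm{pa}_G(S_t),s_1^*,\dots,s_{t-1}^*\big).$$

The constant $\kappa>0$ is common to both models and small enough to keep these probabilities below one. The new models are positive and share injective error mechanisms.

Each function in (11), with $S_{t+1}$ either summed out or set to one, is a power of $\kappa$ times a marginal of the old observed density evaluated at $s^*$. These marginals are continuous and agree everywhere. The values at $S_{t+1}=0$ agree by subtraction. The effects still differ in a neighbourhood of $(y,x)$. ♦

### 3.4 Audit causal effect

We use a nonparametric model patterned on that of [1]. It has three waves.

- Wave 0 contains the latent true turnover $U_1$, one or more proxies whose only parent is $U_1$, and the audit indicator $S_1$.
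- Wave 1 contains the audit result $X$ and the indicator $S_2$ that the taxpayer continues to report.
- Wave 2 contains the latent change in turnover $U_2$, which has no proxy, and the change in declared turnover $Y$.

The graph has the arrows $U_1\to X\to Y$, $U_1\to U_2\to Y$ and $X\to S_2$. It may also have arrows from $U_1$ to $S_1$ or $S_2$, and from any proxy to $S_1$, $X$, $S_2$ or $Y$. Put

$$J=\{X,Y\}\cup\big(\{S_1,S_2\}\cap\mathrm{ch}(U_1)\big).$$

**Proposition 1.** *Under the hypotheses and in the sense of Theorem 2, the effect of $X$ on $Y$ is identifiable if and only if at least one proxy has no child in $J$.*

**Proof.** Suppose every proxy has a child in $J$. In $G^+$, the set $\{U_1,U_2\}\cup W\cup J$ is then admissible for $\{Y\}$. Hence $X\in B(Y)$, and (4) fails.

Otherwise, let $w$ be a proxy with no child in $J$, and compute the closure of any $M\subseteq D$. The children of $w$ are indicators without latent parents. Each forms a component by itself and can be deleted. Then $w$ is a sink outside $D$ and can also be deleted.

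The only remaining link is $U_2\to Y$. The blocks are therefore $\{U_1\}$ and $\{U_2,Y\}$, and they satisfy (4). ♦

With known error mechanisms, the audit rule may thus use every proxy. It is enough that the rule depends only on recorded data, gives audit probabilities strictly between zero and one, and that one proxy has no direct influence on the audit result, dropout or the outcome. If selectors also respond directly to true turnover, that proxy must be withheld from the rule as well. This complements Proposition 1 of [1], which concerns unknown error mechanisms.

## 4. Discussion

Two examples illustrate the two sides of the criterion.

**A proxy that influences the treatment.** Let $U,W,X,Y$ take values $\pm1$, with $U$ uniform and $|\varepsilon|<2/3$. Put

$$K(w\mid u)=\frac{1+uw/4}{2},\qquad p(x\mid u,w)=\frac{(1+ux/2)(1+wx/2)}{2(1+uw/4)},$$

$$p(y\mid u,x)=\frac{1+\varepsilon y(u-x/2)}{2}.$$

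The error matrix is invertible, but $B(Y)$ contains $X$. Summing over $u$ gives $p(w,x,y)=(1+wx/2)/8$ for every $\varepsilon$, whereas $E[Y\mid do(x)]=-\varepsilon x/2$. The data do not determine even the sign of the effect.

**Overlapping blocks.** Let $U_1$ and $U_2$ have proxies $W_1$ and $W_2$, respectively. Add the arrows

$$U_i\to Y_i\leftarrow W_i\quad(i=1,2),\qquad U_1\to Y_3\leftarrow U_2,\qquad U_1\to X\to Y_2.$$

For the effect of $X$ on $(Y_1,Y_2,Y_3)$, the blocks are

$$\{U_1\},\quad\{U_2\},\quad\{Y_3\},\quad\{U_1,W_1,Y_1,Y_3\},\quad\{U_2,W_2,Y_2,Y_3\}.$$

They satisfy (4), so the effect is identifiable. Yet $D$ is a single component whose closure contains $X$, so Lemma 2 does not give $Q[D]$ directly. Nor can either confounder be restored jointly with the outcomes, because adding $U_1$ or $U_2$ to the outcome set makes (4) fail.

Each of the two large blocks is obtained by restoring the confounder of the other. Equations (5) and (6) combine them, although they share the mechanism of $Y_3$.

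### 4.1 Concluding remarks

For positive models with known injective error mechanisms, four operations recover every effect that is identifiable in the sense of Definition 1. They are marginalization, factorization into components, inversion of an error mechanism, and substitution of solutions of (5).

The sufficiency proof applies to every particular state space and error mechanism. The necessity proof chooses both. We do not claim that (4) is necessary for a prescribed error law, or when all state spaces must be finite. If the error mechanisms are injective but unknown, (4) remains necessary in the absence of further assumptions.

Deterministic cut-off rules, selection that leaves no earlier record, and proxies collected in a later wave than their latent parents lie outside Theorem 2. These cases, and the statistical estimation of (6), are the natural next steps.
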